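# The Price of Fairness in Kernel Size: Vertex Cover and Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhtar, Madathil, Misra and Philip introduced fair vertex deletion problems, in which every vertex carries a set of colours and a solution must contain exactly $k_i$ vertices of colour $i$. For a fixed number of colours they showed that fair Vertex Cover, like the ordinary problem, has a kernel of size quadratic in $k=\sum_i k_i$. We ask whether fairness is also free for Feedback Vertex Set, whose ordinary version has a quadratic kernel too.

Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, we show that it is not, and we determine the optimal exponent of the kernel size. The exponent is $3$ for every fixed number $t\ge2$ of colours. It is $d+3$ when the number of colours is unbounded and each vertex has at most $d$ of them, for fixed $d$. If the quotas may be exceeded by a factor $1+\varepsilon$, then for fixed $t$ the size drops to $O(\varepsilon^{-1}k^2\log^3k)$ vertices and edges. Finally, under the same assumption, fair deletion to treewidth $\eta\ge2$ with unboundedly many disjoint colours has no polynomial kernel.

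## 1 Introduction

Suppose that a utility company must take junctions out of service until its network has no loops. This is the Feedback Vertex Set problem. The junctions serve different communities, so the company fixes how many closures each community is to bear. Before running an expensive solver, it would like to shrink the network by preprocessing. The best known reduction rules, however, argue that some vertices of a solution can be exchanged for others, and such an exchange may move a closure from one community to another. Is this only a defect of those rules, or do quotas make the problem inherently harder to compress?

We study this question in the model of Akhtar, Madathil, Misra and Philip [1]. A *$t$-coloured graph* is a graph $G$ with a function $c:V(G)\to2^{[t]}\setminus\{\emptyset\}$. Let $c_i(S)$ be the number of vertices $v\in S$ with $i\in c(v)$. For a tuple $\mathbb T=(k_1,\dots,k_t)$ of non-negative integer *quotas*, a set $S$ is *$\mathbb T$-fair* if $c_i(S)=k_i$ for all $i$.

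> **$\mathbb T$-Fair Feedback Vertex Set ($\mathbb T$-Fair FVS)**
>
> **Input:** A $t$-coloured graph $(G,c)$ and quotas $\mathbb T$. The parameter is $k=\sum_i k_i$.
>
> **Task:** Decide whether $G-S$ is a forest for some $\mathbb T$-fair set $S$.

Fair versions of other deletion problems are defined in the same way. For fixed $t$, Akhtar et al. give a quadratic kernel for $\mathbb T$-Fair Vertex Cover. They show that $\mathbb T$-Fair FVS is fixed-parameter tractable, but prove no kernel for it.

Call $c(v)$ the *type* of $v$, and let $\rho$ be the number of types that occur. We begin with an upper bound.

**Theorem 1.** *$\mathbb T$-Fair FVS has a kernel with $O(\rho k^3)$ vertices and edges. This gives $O(k^3)$ for fixed $t$. For fixed $d$, it gives $O(k^{d+3})$ if every vertex has at most $d$ colours.*

Ordinary Feedback Vertex Set has a quadratic kernel, so these bounds may look wasteful. Our main result is that both exponents are optimal.

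**Theorem 2.** *Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $\mathbb T$-Fair FVS has no compression of size $O(k^{3-\delta})$ for any $\delta>0$, even with two colours and one colour per vertex.*

**Theorem 3.** *Fix $d\ge1$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $\mathbb T$-Fair FVS with unbounded $t$ and at most $d$ colours per vertex has no compression of size $O(k^{d+3-\delta})$ for any $\delta>0$, even if every quota is $0$ or $1$.*

Under this assumption the optimal exponents are as follows. The first row is known [7,18], and Section 4 completes the Vertex Cover column.

| Colouring | Vertex Cover | Feedback Vertex Set |
|---|---|---|
| one colour | $2$ | $2$ |
| fixed $t\ge2$ | $2$ | $\mathbf 3$ |
| unbounded $t$, one colour per vertex | $2$ | $\mathbf 4$ |
| unbounded $t$, at most $d$ colours per vertex | $\max\{2,d\}$ | $\mathbf{d+3}$ |

For fixed $t$, a little slack in the quotas removes almost all of the extra cost. Call $S$ *$\varepsilon$-fair* if $k_i\le c_i(S)\le(1+\varepsilon)k_i$ for all $i$.

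**Theorem 4.** *There is a deterministic polynomial-time algorithm that takes an instance of $\mathbb T$-Fair FVS with $k\ge2$ and a rational $\varepsilon\in(0,1]$. It either correctly answers No, or outputs a coloured graph $G'$ with*
$$O(\rho\,t\,\varepsilon^{-1}k^2\log^3k)$$
*vertices and edges such that:*

*(a) if $G$ has a $\mathbb T$-fair feedback vertex set, then $G'$ has an $\varepsilon$-fair one;*

*(b) every $\varepsilon$-fair feedback vertex set of $G'$ is an $\varepsilon$-fair feedback vertex set of $G$.*

*The graph $G'$ uses the types of $G$ and one more type, consisting of a single colour of quota zero. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, none of the exponents of $\rho$, $t$, $\varepsilon^{-1}$ and $k$ can be lowered while the other three are kept.*

Vertex Cover and Feedback Vertex Set are the problems of deleting vertices to reach treewidth $0$ and $1$. Without colours, deletion to any fixed treewidth has a polynomial kernel [8]. With many disjoint colours, only these two cases keep one.

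**Theorem 5.** *Fix $\eta\ge2$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, neither $\mathbb T$-Fair Treewidth-$\eta$ Deletion nor $\mathbb T$-Fair Odd Cycle Transversal has a polynomial compression when $t$ is unbounded, even with one colour per vertex.*

## 2 Related Work

Bodlaender and van Dijk [3] gave a cubic kernel for Feedback Vertex Set. Thomassé [18] and Iwata [10] gave quadratic kernels, and Dell and van Melkebeek [7] showed that this exponent is optimal unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. Roy [16] recently sharpened the lower bound to exclude $o(k^2\log k)$ bits.

The older cubic rules preserve more solutions than the quadratic ones, and have been reused for counting [11] and enumeration [5]. Theorem 1 adapts the same flower and disjoint-paths ideas to colours. Our main contributions are the matching lower bounds and Theorem 4.

Inamdar et al. [9] give kernels for Hitting Set with upper quotas when the incidence graph excludes a fixed biclique. The cycles of a graph need not form such a set system. A different notion of fair feedback vertex set is studied in [13,17].

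We use the composition framework of [4,6,7]. The gadget behind Theorem 2 makes a deletion cost behave like a cubic polynomial. This is related to the result of Jansen and Włodarczyk [12] that polynomial degree governs the compressibility of Max CSP. Theorem 4 is in the spirit of lossy kernelization [15], with the loss placed in the quotas. Theorem 5 contrasts with the randomized polynomial kernel for ordinary Odd Cycle Transversal [14].

## 3 Preliminaries

Graphs are finite and simple, and *fvs* abbreviates feedback vertex set. The *cycle rank* of a graph is the least number of edges whose removal leaves a forest. A *compression of size $g(k)$* is a polynomial-time map to equivalent instances of some fixed language, each of at most $g(k)$ bits. A *kernel* is a compression into the problem itself.

A $\mathbb T$-fair set has at most $k$ vertices. We assume $k\ge2$, since smaller instances can be solved by brute force.

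A vertex is *blocked* if it has a colour of quota zero. No fair or $\varepsilon$-fair set contains such a vertex. We may therefore give all blocked vertices one common type, consisting of a single colour, and discard the other colours of quota zero. After this step $t\le k+1$. If every vertex has at most $d$ colours, for fixed $d$, then $\rho=O(k^d)$ and a type takes $O(\log k)$ bits.

We use three known results.

**Proposition 1** ([2]). *Given a graph with non-negative rational vertex weights, an fvs of at most twice the minimum weight can be found in polynomial time.*

**Proposition 2** ([4,6,7]). *Fix $r\ge2$. Suppose a polynomial-time algorithm maps any $N$ 3-CNF formulas on the same $s$ variables to one instance of a parameterized problem. Suppose that this instance has parameter at most $N^{1/r}\operatorname{poly}(s)$, and is a Yes-instance exactly when some formula is satisfiable. Then the problem has no compression of size $O(k^{r-\delta})$ for any $\delta>0$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

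**Proposition 3** ([6]). *Fix $r\ge3$. Perfect Matching in $r$-uniform hypergraphs on $n$ vertices has no compression of size $O(n^{r-\delta})$ for any $\delta>0$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

## 4 $\mathbb T$-Fair Vertex Cover

As a benchmark we record a small refinement of the kernel in [1].

**Proposition 4.** *Fix $d\ge1$. With at most $d$ colours per vertex, $\mathbb T$-Fair Vertex Cover has a kernel with $O(k^2+k^d)$ vertices and edges. For unbounded $t$, the exponent $\max\{2,d\}$ is optimal unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* While some vertex has degree at least $k+2$, delete one of its edges. That vertex still belongs to every vertex cover of size at most $k$, so these covers do not change. If more than $k(k+1)$ edges remain, answer No.

For each type $\tau$, keep at most $\min_{i\in\tau}k_i$ isolated vertices, since no fair set uses more. Each colour lies in $O(k^{d-1})$ types. Hence at most $\sum_i k_i\cdot O(k^{d-1})=O(k^d)$ isolated vertices remain.

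The lower bound $2$ holds already for one colour [7]. For $d\ge3$, take a $d$-uniform hypergraph on $[n]$. Create an isolated vertex of type $E$ for each hyperedge $E$, and set all quotas to $1$. The fair sets are the perfect matchings and $k=n$, so Proposition 3 applies. ∎

For Vertex Cover, then, the contributions of the graph and of the colours add. For Feedback Vertex Set they will multiply.

## 5 Feedback Vertex Set

### 5.1 Two Tools

Let $X$ be an fvs of $G$, and root each tree of the forest $F=G-X$. A *link of $v\in X$* is an edge from $v$ to $F$.

**Lemma 1.** *For $v\in X$, we can find in polynomial time either*

*(i) $k+1$ cycles in $G[V(F)\cup\{v\}]$ that pairwise meet only in $v$, or*

*(ii) a set $Y_v\subseteq V(F)$ of size at most $k$ such that each component of $F-Y_v$ contains at most one neighbour of $v$.*

*Proof.* As long as possible, choose a deepest vertex whose remaining subtree contains at least two neighbours of $v$. Put it in $Y_v$ and remove that subtree. The removed subtrees are disjoint, and each closes a cycle with $v$. So $k+1$ steps give (i).

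Otherwise $|Y_v|\le k$. A component of $F-Y_v$ is either a tree left at the end, or the remaining subtree of a child of a chosen vertex. In both cases it contains at most one neighbour of $v$. ∎

Assume case (ii). A link $e=vz$ is *ordinary* if $z\notin Y_v$ and the component $C_e$ of $F-Y_v$ containing $z$ contains no parent of a vertex of $Y_v$. At most $2k$ links of $v$ are not ordinary.

The *partners* of an ordinary link $e$ are the vertices outside $C_e\cup\{v\}$ that have a neighbour in $C_e$. They all lie in $X\cup Y_v$. We use three facts.

- **(L1)** Every cycle through $e$ contains a partner of $e$, because $e$ is the only edge between $v$ and $C_e$.
- **(L2)** Distinct ordinary links $e,e'$ of $v$ have disjoint sets $C_e,C_{e'}$. If they share a partner $u$, then $C_e\cup C_{e'}\cup\{u,v\}$ contains a cycle through $e$ and $e'$.
- **(L3)** The set $C_e$ consists of a vertex of $F$ and all its descendants. Hence any two such sets are nested or disjoint, even for links of different vertices.

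The second tool turns a bound on the cycle rank into a bound on the size.

**Lemma 2.** *Let $H$ be a coloured graph with $\rho$ types and cycle rank $\mu$, and let $b\ge1$. In polynomial time we can compute a graph $H'$ on a subset of $V(H)$, with the inherited colouring and $O(\rho(\mu+b))$ vertices and edges, such that:*

1. *every fvs of $H'$ is an fvs of $H$;*
2. *for every fvs $S$ of $H$ with $|S|\le b$, some fvs of $H'$ has the same number of vertices of each type as $S$.*

*Proof.* Delete all edges that lie on no cycle. Let $B$ consist of the vertices of degree at least $3$ and one vertex from each component that is a cycle. The edges split into *threads*, which are paths or cycles with their ends in $B$ and their interior outside $B$. Counting degrees gives $|B|\le2\mu$ and at most $3\mu$ threads.

On each thread, mark one interior vertex of each type that occurs there. Mark two further interior vertices, or all the remaining ones if there are fewer. Then, for each unmarked interior vertex in turn, replace its two edges by an edge between its neighbours, leaving the vertex isolated. The extra marks keep the graph simple. Finally, keep at most $b$ isolated vertices of each type. The result $H'$ has the stated size.

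The cycles of $H'$ are those of $H$ with the unmarked interior vertices bypassed. This proves 1.

For 2, take a minimal fvs contained in $S$. It has at most one interior vertex on each thread. Replace that vertex by a marked vertex of the same type on the same thread. This gives an fvs of $H'$. For each type, $H'$ retains either all vertices of that type or at least $b$ of them. So we can add vertices until all type counts equal those of $S$. ∎

### 5.2 A Kernel with $O(\rho k^3)$ Vertices and Edges

Compute $X$ by Proposition 1 with unit weights, and answer No if $|X|>2k$. Process each $v\in X$ once. Apply Lemma 1 to $v$ in the current graph, and then apply the corresponding rule.

**The flower rule.** In case (i), delete all links of $v$ that lie on none of the $k+1$ cycles.

**The marking rule.** In case (ii), for each $u\in X\cup Y_v$ mark $k+2$ ordinary links of $v$ with partner $u$, or all such links if there are fewer. Delete the unmarked ordinary links of $v$.

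#### Safeness of the rules

**Lemma 3.** *Neither rule changes the family of feedback vertex sets of size at most $k$.*

*Proof.* The rules only delete edges, so every fvs of the old graph is an fvs of the new one. Conversely, let $S$ be an fvs of the new graph with $|S|\le k$. After the flower rule, $S$ contains $v$, so it is an fvs of the old graph.

After the marking rule, suppose that a cycle of the old graph avoids $S$. It uses a deleted link $e$. By (L1) it contains $v$ and a partner $u$ of $e$, so $u,v\notin S$. Since $e$ was not marked, $k+2$ links with partner $u$ were marked. For at least two of these links $e'$, the set $C_{e'}$ avoids $S$. By (L2) the new graph has a cycle avoiding $S$, a contradiction. ∎

#### The final instance size

*Proof of Theorem 1.* After processing, each $v\in X$ has at most $3k(k+2)+2k$ links. Together with the edges inside $X$, this leaves $O(k^3)$ edges outside $F$. So the cycle rank is $O(k^3)$.

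Apply Lemma 2 with $b=k$. Fairness depends only on type counts, so the resulting instance is equivalent to the input. Every step takes polynomial time. The two special cases follow from $\rho<2^t$ and $\rho=O(k^d)$. ∎

### 5.3 A Lower Bound for Two Colours

Both lower bounds start from the following problem.

> **$r$-Lookup**
>
> **Input:** Variables $z_{g,j}$ with domain $[m]$, where $g\in[q]$, $j\in[r]$ and $m\ge2$; tables $R_1,\dots,R_q\subseteq[m]^r$, given as bit arrays; and a list of *forbidden pairs* $\{(z,a),(z',a')\}$ with $z\ne z'$. The parameter is $qm$.
>
> **Task:** Decide whether some assignment uses no forbidden pair and has $(z_{g,1},\dots,z_{g,r})\in R_g$ for every $g$.

**Lemma 4.** *Fix $r\ge2$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $r$-Lookup has no compression of size $O((qm)^{r-\delta})$ for any $\delta>0$.*

*Proof.* Take $N$ 3-CNF formulas on the same $s$ variables, and let $p=\lceil N^{1/r}\rceil$. Repeating formulas if necessary, name them $\varphi_{\mathbf a}$ for $\mathbf a\in[p]^r$. Let $D_1,\dots,D_q$ be all possible clauses with one to three literals, so that $q=O(s^3)$.

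Use the domain $[p]\times\{0,1\}^3$. Thus $m=8p$, and a value consists of an *index* and three bits. Read the bits of $z_{g,1}$ as an assignment to the variables of $D_g$, ignoring surplus bits. For all $g\ne g'$, forbid:

- values of $z_{g,j}$ and $z_{g',j}$ with different indices, for each $j$;
- values of $z_{g,1}$ and $z_{g',1}$ that disagree on a Boolean variable.

Put a tuple with index vector $\mathbf a$ into $R_g$ if $D_g$ is not a clause of $\varphi_{\mathbf a}$, or if the bits of its first entry satisfy $D_g$.

An assignment without forbidden pairs describes one vector $\mathbf a$ and one Boolean assignment, and every such choice can be described. All tables are satisfied exactly when the Boolean assignment satisfies $\varphi_{\mathbf a}$. Since $qm=O(s^3N^{1/r})$, Proposition 2 applies. ∎

#### The construction

Take an instance of $3$-Lookup. The colours are red and blue, with respective quotas
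$$k_1=3q(m-1),\qquad k_2=q(3m-4).$$
For each variable $z$ and value $a$, create a red *hub* $h(z,a)$. All other vertices are blue.

To *tie* two hubs, add $k+2$ new vertices adjacent to both. Tie every two hubs of the same variable, and the two hubs of every forbidden pair.

For each $g\in[q]$ and each triple $(a_1,a_2,a_3)\in[m]^3$, consider the three hubs $h(z_{g,j},a_j)$.

- If the triple lies in $R_g$, add one vertex adjacent to all three hubs.
- Otherwise add three vertices, one for each pair of these hubs and adjacent to that pair.

Thus each table entry is stored as a choice between a star and a subdivided triangle. The two behave alike unless all three hubs survive.

#### Proof of correctness

**Lemma 5.** *If the Lookup instance is satisfiable, the graph has an fvs with exactly $k_1$ red and $k_2$ blue vertices. If the graph has an fvs of size at most $k$ with at most $k_1$ red vertices, the Lookup instance is satisfiable.*

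*Proof.* Fix an assignment that uses no forbidden pair. Keep its hubs and delete the other $k_1$ hubs. We count the blue vertices that must then be deleted.

A blue vertex with at most one surviving neighbour lies on no cycle, so we ignore it. This covers all vertices used for ties. What remains is a disjoint union of graphs $\Gamma_g$, each with three hubs.

There are $3(m-1)$ triples that agree with the assigned triple of $g$ in exactly two positions. Each contributes exactly one blue vertex to $\Gamma_g$, whether or not it lies in $R_g$. These vertices have degree two, and there are $m-1\ge1$ of them for each pair of hubs. The assigned triple itself contributes one blue vertex if it lies in $R_g$, and three otherwise. No other triple contributes.

A forest containing the three hubs can keep two blue vertices, namely degree-two vertices for two different pairs. It cannot keep three, since it would then contain six vertices spanning at least six edges. So the minimum number of blue deletions in $\Gamma_g$ is
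$$3m-4\ \text{ if the assigned triple lies in }R_g,\qquad 3m-2\ \text{ otherwise.}\tag{1}$$
This proves the first statement.

Now let $S$ be an fvs of size at most $k$ with at most $k_1$ red vertices. It contains a hub of every tied pair, and hence at least $m-1$ hubs of every variable. By the choice of $k_1$, it leaves exactly one hub of every variable. These hubs give an assignment without forbidden pairs. Since $S$ has at most $k-k_1=q(3m-4)$ blue vertices, (1) shows that every assigned triple lies in its table. ∎

As $k=O(qm)$, Lemmas 4 and 5 prove Theorem 2.

The bound extends to the other formulations in [1], and to vertex weights.

**Corollary 1.** *Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, there is no compression of size $O(k^{3-\delta})$, for any $\delta>0$, for deciding whether a graph has an fvs $S$ with $|S|\le k$ under any one of the following conditions.*

1. *Each of two disjoint colours has the same proportion in $S$ as in $V(G)$.*
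2. *For two disjoint colours, $\alpha k_i\le c_i(S)\le\beta k_i$. Here $k=k_1+k_2$, and $0\le\alpha\le1\le\beta$ are any fixed rationals.*
3. *The weight of $S$ is at most a given bound, and the vertex weights take only two values.*

*Proof.* We modify the construction and apply Lemma 5.

For 1, add isolated vertices until red and blue occur in the ratio $k_1:k_2$. For 3, give red vertices weight $k+1$ and blue vertices weight $1$, and use the bound $(k+1)k_1+k_2$.

For 2 with $\alpha=1$, the size bound already forces exact quotas. For $\alpha<1$, let $u=\lfloor\beta k_1\rfloor-k_1$ and replace the blue quota by $k_2'=k_2+\lceil u/(1-\alpha)\rceil=O(k)$. Add $u$ red triangles and $k_2'-k_2-u$ blue triangles as new components. A solution meets every triangle. So it has at most $k_1+k_2$ vertices in the original graph, at most $k_1$ of them red. Conversely, a fair fvs of the original graph extends to one with $\lfloor\beta k_1\rfloor$ red and $k_2'-u\ge\alpha k_2'$ blue vertices. ∎

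### 5.4 A Lower Bound for $d$ Colours per Vertex

We now store tables with $d+3$ coordinates. Two coordinates select a pair of hubs, the third selects a path between them, and the other $d$ select a vertex on that path.

#### The construction

Take an instance of $(d+3)$-Lookup. Introduce a colour $\gamma(z,a)$ for each variable $z$ and value $a$, and a colour $\pi(g,\ell)$ for each $g\in[q]$ and $\ell\in[m]$. All these colours have quota $1$, so $k=(d+4)qm$. One more colour, of quota zero, is used for blocked vertices.

Create hubs $h(z,a)$ of colour $\gamma(z,a)$. Tie the same pairs of hubs as before, now using two blocked common neighbours for each pair. For each $g\in[q]$, add the following.

1. **Selectors.** For $j=1,2,3$, add a separate cycle. It has one blocked vertex and, for each $a\in[m]$, one vertex of colour $\gamma(z_{g,j},a)$.
2. **Triangles.** For each $\ell\in[m]$, form a triangle from $h(z_{g,3},\ell)$, a new blocked vertex and a new vertex of colour $\pi(g,\ell)$.
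3. **Paths.** For all $a,b\in[m]$, join $h(z_{g,1},a)$ to $h(z_{g,2},b)$ by an edge and by $m$ paths $P_{g,a,b,\ell}$, $\ell\in[m]$, with new interior vertices. The interior of $P_{g,a,b,\ell}$ has one vertex of colour $\pi(g,\ell)$. For each tuple $(a,b,\ell,y_1,\dots,y_d)\in R_g$, it also has an *entry vertex* of type $\{\gamma(z_{g,3+j},y_j):j\in[d]\}$.

Entry vertices have $d$ colours, and all other vertices have one.

#### Proof of correctness

**Lemma 6.** *The graph has a $\mathbb T$-fair fvs if and only if the Lookup instance is satisfiable.*

*Proof.* Let $S$ be a fair fvs. By the ties, at most one hub of each variable survives, and no forbidden pair survives. If $S$ contains a non-hub vertex with colour $\gamma(z,a)$, then $h(z,a)$ survives, because this colour has quota $1$.

Fix $g$. Since $S$ meets the selectors, the variables $z_{g,1},z_{g,2},z_{g,3}$ have surviving hubs, say with values $a,b,\ell$. The triangle at $h(z_{g,3},\ell)$ then forces its vertex of colour $\pi(g,\ell)$ into $S$. Hence the vertex of this colour on $P_{g,a,b,\ell}$ is not in $S$.

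That path forms a cycle with the edge between its ends, so $S$ contains one of its entry vertices. Let $(a,b,\ell,y_1,\dots,y_d)\in R_g$ be the corresponding tuple. Then all hubs $h(z_{g,3+j},y_j)$ survive. So the surviving hubs define a satisfying assignment.

Conversely, take a satisfying assignment. Delete all hubs of unassigned values. On each selector, delete the vertex of the assigned value. For each $g$, with assigned tuple $(a,b,\ell,y_1,\dots,y_d)$, delete:

- the entry vertex of this tuple;
- the triangle vertex of colour $\pi(g,\ell)$;
- for each $\ell'\ne\ell$, the vertex of colour $\pi(g,\ell')$ on $P_{g,a,b,\ell'}$.

Every colour of quota $1$ is used exactly once. Every tie has lost a hub, every selector and triangle has lost a vertex, and every path has lost an end or an interior vertex. So no surviving non-hub vertex lies on a cycle. The surviving hubs induce a matching together with isolated vertices. Hence no cycle remains. ∎

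Lemmas 4 and 6 prove Theorem 3.

### 5.5 A Near-Quadratic Kernel for Relaxed Quotas

The marking rule needs $k+2$ disjoint paths before it concludes that one of two vertices must be deleted. With slack we can impose this requirement on weaker evidence. A solution that violates it has deleted vertices on the paths, and we charge the repair to those vertices.

The difficulty is that one deleted vertex may lie on paths for many pairs. We weight the links so that each vertex is charged only a harmonic sum.

#### Description of the algorithm

**Step 1.** Give each blocked vertex weight $5$, and every other vertex weight
$$w(v)=\frac1k+\frac1t\sum_{i\in c(v)}\frac1{k_i}.$$
A fair set has weight at most $2$. Compute $X$ by Proposition 1, and answer No if $w(X)>4$. Otherwise $X$ has no blocked vertex and $|X|\le4k$.

**Step 2.** Apply Lemma 1 in $G$ to every $v\in X$, using the same rooting of $F$. Let $X_0$ and $X_1$ be the sets of vertices in cases (i) and (ii), respectively. Ordinary links and their partners always refer to $G$. Note that $|X\cup Y_v|\le5k$. Put
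$$L=\lfloor\log_2(5k)\rfloor+1,\qquad \theta_v=1+\frac{2L^2tk}{\varepsilon}\,w(v).$$

**Step 3.** Build a set $Q$ of unordered vertex pairs, called *conflicts*, starting from $Q=\emptyset$. For an ordinary link $e$ of $v$, let $f(e)$ be the number of its partners $u$ with $\{u,v\}\notin Q$. Call $e$ *live* if $f(e)\ge1$.

Perform $L$ rounds. At the start of a round, for each $v\in X_1$ and each $u\in(X\cup Y_v)\setminus\{v\}$ with $\{u,v\}\notin Q$, compute
$$\sigma(v,u)=\sum_{\substack{e\text{ ordinary link of }v\\ u\text{ partner of }e}}\frac1{f(e)}.$$
All links in this sum are live. Then add to $Q$, simultaneously, all pairs $\{u,v\}$ with $\sigma(v,u)\ge\theta_v$.

**Step 4.** Obtain $H$ from $G$ as follows.

- For each $v\in X_0$, delete its links and form a triangle from $v$ and two new blocked vertices.
- Delete all ordinary links that are not live.
- For each conflict, add two new blocked vertices adjacent to both of its members.

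Return the graph $G'$ given by Lemma 2 for $H$ and $b=2k$.

#### The final instance size

**Lemma 7.** *The cycle rank of $H$ is $O(t\varepsilon^{-1}k^2\log^3k)$.*

*Proof.* Fix $v\in X_1$ and a round. Let $f$ denote the values before the round, and let $f'$ and $Q'$ denote the values and conflicts after it. Counting pairs of a link and a partner gives
$$\sum_{\substack{e\text{ ordinary link of }v\\ f(e)\ge1}}\frac{f'(e)}{f(e)}=\sum_{u:\ \{u,v\}\notin Q'}\sigma(v,u)\le5k\theta_v.$$
So at most $10k\theta_v$ links of $v$ have $f'(e)>f(e)/2$.

Initially $f(e)\le5k<2^L$. Hence, for a link that is live at the end, the value failed to halve in some round. The number of such links is at most
$$10kL\sum_{v\in X_1}\theta_v\le10kL\left(4k+\frac{8L^2tk}{\varepsilon}\right).$$
There are only $O(k^2)$ other edges of $H$ outside $F$. Indeed, $|X|\le4k$, there are at most $20k^2$ conflicts, and each $v\in X_1$ has at most $2k$ links that are not ordinary. ∎

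#### Proof of correctness

**Lemma 8.** *For every $\mathbb T$-fair fvs $S$ of $G$, there is a set $A\subseteq X$ with $w(A)\le\varepsilon/t$ such that $S\cup A$ meets every conflict.*

*Proof.* We enlarge $S$ round by round, each time adding vertices of $X$ of total weight at most $\varepsilon/(tL)$. Consider the start of a round, and let $S'$ be the current set. It is an fvs of $G$, it meets all current conflicts, and it has at most $k$ vertices in $F$.

Fix $z\in V(F)$. Let $e_1,\dots,e_p$ be the live links with $z\in C_{e_j}$ whose ends $v_j\in X_1$ lie outside $S'$. By (L2) the vertices $v_j$ are distinct, so $p\le4k$. By (L3) we may assume $C_{e_1}\subseteq\dots\subseteq C_{e_p}$.

For $i<j$, the vertex $v_i$ has a neighbour in $C_{e_j}$, so it is a partner of $e_j$. Moreover, $\{v_i,v_j\}$ is not a conflict, since it avoids $S'$. Hence $f(e_j)\ge\max\{1,j-1\}$, and
$$\sum_{j=1}^p\frac1{f(e_j)}\le2+\ln(4k)\le2L.\tag{2}$$

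Let $A'$ be the set of $v\in X_1\setminus S'$ such that $\sigma(v,u)\ge\theta_v$ for some $u\notin S'$. Then $S'\cup A'$ meets all conflicts added in this round.

Take $v\in A'$ and such a vertex $u$. By (L2), all but at most one of the links $e$ counted in $\sigma(v,u)$ have $C_e\cap S'\ne\emptyset$. For each of these links, charge $1/f(e)$ to one vertex of $C_e\cap S'$. In this way $v$ sends a charge of at least $\theta_v-1$. By (2), each vertex of $S'\cap V(F)$ receives at most $2L$ in total. Therefore
$$\frac{2L^2tk}{\varepsilon}\,w(A')=\sum_{v\in A'}(\theta_v-1)\le2Lk,$$
which gives $w(A')\le\varepsilon/(tL)$. ∎

*Proof of Theorem 4.* All steps take polynomial time, and Lemmas 2 and 7 give the size bound.

For (a), let $S$ be a fair fvs of $G$ and take $A$ from Lemma 8. The definition of $w$ gives $c_i(A)\le\varepsilon k_i$ for every $i$, and $|A|\le k$. So $S\cup A$ is $\varepsilon$-fair and has size at most $2k$. It contains $X_0$, because $|S|\le k$, and it meets every conflict. Hence it is an fvs of $H$. Lemma 2 gives an fvs of $G'$ with the same type counts.

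For (b), let $S$ be an $\varepsilon$-fair fvs of $G'$. It is an fvs of $H$ without blocked vertices. Thus it lies in $V(G)$, contains $X_0$ and meets every conflict. Suppose that a cycle of $G$ avoids $S$. This cycle uses a deleted ordinary link $e$ of some $v\in X_1$. By (L1) it contains a partner $u$ of $e$. Since $e$ is not live, $\{u,v\}$ is a conflict that avoids $S$, a contradiction.

It remains to prove optimality. Whenever $\varepsilon k_i<1$ for all $i$, the $\varepsilon$-fair sets are exactly the fair sets, so (a) and (b) give an exact compression.

First take two colours and $\varepsilon=1/(k+1)$. A smaller exponent of $k$ or of $\varepsilon^{-1}$ would then contradict Theorem 2. Next take $\varepsilon=1/2$ and the instances of Theorem 3 with $d=1$, for which $\rho,t\le k+1$. A smaller exponent of $\rho$ or of $t$ would contradict that theorem. ∎

## 6 Deletion to Larger Treewidth

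In a forest, a connection between two vertices can always be cut at a single vertex. In a graph of treewidth two, a minimal cut may need many vertices at once. This lets us store a hypergraph by placing cuts in series.

*Proof of Theorem 5.* Fix $r\ge3$. Take an $r$-uniform hypergraph on $[n]$ with hyperedges $E_1,\dots,E_M$. We may assume that $r$ divides $n$ and that $M\ge1$. Use the colours $1,\dots,n$, each with quota $1$, and one colour for blocked vertices. Thus $k=n$.

A *chain* has blocked vertices $b_0,\dots,b_M$. For each $j\in[M]$ and $i\in E_j$, it has a vertex of colour $i$ adjacent to $b_{j-1}$ and $b_j$. The $r$ vertices made for $E_j$ form a *bundle*.

A *gadget* is a clique on $\eta+2$ blocked vertices with one edge replaced by a chain. If no bundle is deleted entirely, the gadget contains a subdivision of $K_{\eta+2}$ and has treewidth greater than $\eta$. If some bundle is deleted entirely, each biconnected component of the remainder is a subgraph of $K_{2,r}$ or of $K_{\eta+2}$ minus an edge. The treewidth is then at most $\eta$.

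Take $n/r$ disjoint gadgets. A fair solution deletes a whole bundle in each and uses no colour twice, so it gives a perfect matching. Conversely, a perfect matching gives a fair solution by deleting one of its bundles in each gadget. A compression of size $O(k^a)$ would therefore contradict Proposition 3 for any $r>\max\{a,2\}$.

For Odd Cycle Transversal, let the gadget be a chain together with the edge $b_0b_M$. Every $b_0$–$b_M$ path in the chain has even length. So the gadget becomes bipartite exactly when a whole bundle is deleted, and the same argument applies. ∎

## 7 Conclusion

Vertex Cover and Feedback Vertex Set have the same optimal kernel exponent, but quotas separate them unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. For Feedback Vertex Set, two colours raise the exponent to $3$, and unboundedly many disjoint colours raise it to $4$. For a fixed number of colours, any fixed slack restores near-quadratic size.

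Two questions remain. Our lower bounds for relaxed quotas let $t$ or $1/\varepsilon$ grow with $k$, and do not decide whether subquadratic size is possible when both are fixed. Also, our exponents concern the total size of a kernel. The optimal number of vertices is open.
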